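# The distance from the Ewens–Pitman random partition to deterministic paintboxes in the large-θ regime via a spectral approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ewens–Pitman partition of $\{1,\dots,n\}$, with parameters $\alpha\in[0,1)$ and $\theta>0$, is a sample from random Poisson–Dirichlet frequencies. For $\theta=\lambda n$, Bercu, Contardi, Dolera and Favaro obtained a law of large numbers and a central limit theorem for its block counts, with a non-random limit and a non-random centering. We determine how far this loss of randomness extends. Put $q=1/(1+\lambda)$. The total variation distance from the whole partition to the nearest paintbox with deterministic frequencies converges to the distance between $\bigotimes_{k\ge2}\mathcal N(0,1)$ and $\bigotimes_{k\ge2}\mathcal N(0,1-q^k)$. This limit lies strictly between $0$ and $1$ and does not depend on $\alpha$. The mutual information between the frequencies and the partition converges to $-\frac12\sum_{k\ge2}\log(1-q^k)$. For mixtures of $M$ paintboxes, the large-$n$ limit of the distance is $\exp(-\Theta(\log^2M))$ as $M\to\infty$ at fixed $\lambda$, and it has a cutoff at $\log M=\pi^2/(12\lambda)$ as $\lambda\to0$. We also prove a sharp lower bound on the fluctuations of every array of infinite exchangeable partitions with the same law of large numbers.

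## 1 Introduction

Write $(x)_{k\uparrow}$ and $(x)_{k\downarrow}$ for rising and falling factorials. For $\alpha\in[0,1)$ and $\theta>0$, the Ewens–Pitman partition $\Pi_n$ of $[n]=\{1,\dots,n\}$ equals a given partition with block sizes $n_1,\dots,n_k$ with probability
$$
\frac{\theta(\theta+\alpha)\cdots(\theta+(k-1)\alpha)}{(\theta)_{n\uparrow}}\prod_{i=1}^k(1-\alpha)_{(n_i-1)\uparrow}.
$$
Call this law $Q_n$. Let $K_n$ be the number of blocks and $K_{r,n}$ the number of blocks of size $r$.

Let $\nabla$ be the set of sequences $p_1\ge p_2\ge\dots\ge0$ such that $p_0:=1-\sum_{i\ge1}p_i\ge0$. The *paintbox* $Q_n^p$ is obtained by colouring the elements of $[n]$ independently, colour $i$ having probability $p_i$. Elements with the same positive colour form a block, and elements of colour $0$ are singletons. By Kingman's theorem, every exchangeable partition of $\mathbb N$ is a paintbox conditionally on its ranked frequencies. In the Ewens–Pitman case
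$$
Q_n=\mathbb E\,[Q_n^P],\qquad P\sim\mathrm{PD}(\alpha,\theta),
$$
where PD is the two-parameter Poisson–Dirichlet distribution; see [21, Chapters 2 and 3].

For fixed $\theta$ and $\alpha\in(0,1)$, the randomness of $P$ is visible at first order. The ratio $K_n/n^\alpha$ converges to a non-degenerate function of $P$, and the central limit theorem (CLT) of [4] has a random centering.

The regime $\theta=\lambda n$ is different. For $\mathbf K_{d,n}=(K_n,K_{1,n},\dots,K_{d,n})^T$ with $d$ fixed, Bercu, Contardi, Dolera and Favaro [3] obtained a law of large numbers (LLN) and a CLT,
$$
\frac{\mathbf K_{d,n}}n\longrightarrow\mathfrak M_d,\qquad
\frac{\mathbf K_{d,n}-n\mathfrak M_d}{\sqrt n}\stackrel{w}{\longrightarrow}\mathcal N(\mathbf 0,\Sigma_d).\tag{1}
$$
Here $\mathfrak M_d=(m_0,\dots,m_d)^T$ is non-random, with $m_0=\sum_{r\ge1}m_r$ and
$$
m_r=\frac{(1-\alpha)_{(r-1)\uparrow}}{r!}\,\lambda^{1-\alpha}q^{r-\alpha}\quad(r\ge1),\qquad q=\frac1{1+\lambda}.
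$$

Two ways of improving (1) suggest themselves. One is to remove the randomness of the frequencies altogether, replacing $Q_n$ by a deterministic paintbox. The other is to reduce the fluctuations by a centering that depends on $P$. We find the exact limit of each.

### 1.1 Main results

For $M\ge1$, let
$$
\Delta_{n,M}(\alpha,\theta)=\inf\ d_{TV}\Big(Q_n,\ \sum_{i=1}^Mw_iQ_n^{p^i}\Big),
$$
where the infimum is over all probability vectors $w$ and all $p^1,\dots,p^M\in\nabla$. These may depend on $n,\alpha,\theta$ in any way.

On sequences indexed by $k\ge2$, define the Gaussian measures
$$
\gamma=\bigotimes_{k\ge2}\mathcal N(0,1),\qquad \gamma_a=\bigotimes_{k\ge2}\mathcal N(a_k,1-q^k)\quad(a\in\ell^2),
$$
and put
$$
D_M(\lambda)=\inf_{w;\ a^1,\dots,a^M\in\ell^2}d_{TV}\Big(\gamma,\ \sum_{i=1}^Mw_i\gamma_{a^i}\Big).
$$

**Theorem 1.1.** *Fix $\alpha\in[0,1)$ and suppose that $\theta_n/n\to\lambda\in(0,\infty)$. Then, as $n\to\infty$:*

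*i) (One paintbox)*
$$
\Delta_{n,1}(\alpha,\theta_n)\longrightarrow D_1(\lambda)=d_{TV}(\gamma,\gamma_0)\in(0,1).\tag{2}
$$

*ii) (Finite mixtures) For every fixed $M\ge1$,*
$$
\Delta_{n,M}(\alpha,\theta_n)\longrightarrow D_M(\lambda).\tag{3}
$$

*iii) (Information) The mutual information between the ranked frequencies and the partition satisfies*
$$
I(P;\Pi_n)\longrightarrow I(\lambda):=-\frac12\sum_{k\ge2}\log(1-q^k).\tag{4}
$$

Part i) contains a lower bound and a matching example. No deterministic frequencies reproduce the Ewens–Pitman partition. Yet some deterministic frequencies cannot be consistently distinguished from it, even by a test that sees all the blocks rather than $d+1$ counts. By part iii), the whole partition carries a bounded amount of information about $P$: about $0.27$ nats when $\lambda=1$. The limits in (1) depend on $\alpha$, but those in Theorem 1.1 do not.

The proof compares two calculations. The second moment of the likelihood ratio $dQ_n^P/dQ_n$ can be computed exactly. Separately, the joint Gaussian limit of the counts and the frequencies can be diagonalized, and its canonical correlations are $q^{k/2}$, $k\ge2$. The second moments agree in the limit, which upgrades weak convergence of the counts to a statement about the entire partition.

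The next result describes the function $D_M(\lambda)$. It concerns limits in which $n\to\infty$ is taken first.

**Theorem 1.2.**

*i) For fixed $\lambda>0$,*
$$
\frac{3\log(1+\lambda)}{4\pi^2}\le\liminf_{M\to\infty}\frac{-\log D_M(\lambda)}{\log^2M}\le\limsup_{M\to\infty}\frac{-\log D_M(\lambda)}{\log^2M}\le\frac{3\log(1+\lambda)}{2\pi^2}.
$$

*ii) Let $\lambda\to0$ and $M=M(\lambda)$. Then*
$$
D_M(\lambda)\longrightarrow\begin{cases}1&\text{if }\limsup\lambda\log M<\pi^2/12,\\[2pt] 0&\text{if }\liminf\lambda\log M>\pi^2/12.\end{cases}
$$

Thus, at fixed $\lambda$, limiting accuracy $\varepsilon$ takes $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ paintboxes. The two constants in i) differ by a factor of $2$, and we do not close this gap.

Together, the two theorems show that the linear regime is the threshold for freezing the frequencies.

**Corollary 1.3.** *Fix $\alpha\in[0,1)$ and $M\ge1$, and let $\theta_n\to\infty$. Then $\Delta_{n,M}(\alpha,\theta_n)\to0$ if and only if $\theta_n/n\to\infty$, and $\Delta_{n,M}(\alpha,\theta_n)\to1$ if and only if $\theta_n/n\to0$.*

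We now turn to the size of the fluctuations. For a function $f$ on $\{1,2,\dots\}$, write $m(f)=\sum_{r\ge1}f(r)m_r$. Let $\mathcal H$ be the space of functions with $m(f^2)<\infty$, with inner product
$$
\langle f,g\rangle=m(fg)+\frac\alpha\lambda\,m(f)m(g).
$$
Let $e_1,e_2,\dots$ be obtained by orthonormalizing the functions $r,r^2,\dots$. Let $f_0\equiv1$, and for $j\ge1$ let $f_j$ be the indicator of $\{j\}$. For $0\le i,j\le d$, set
$$
(\Sigma_d)_{ij}=\sum_{k\ge2}\langle f_i,e_k\rangle\langle f_j,e_k\rangle,\qquad
(\Sigma_d^\circ)_{ij}=\sum_{k\ge2}(1-q^k)\langle f_i,e_k\rangle\langle f_j,e_k\rangle.\tag{5}
$$
Section 2.1 shows that $\Sigma_d$ is the covariance in (1).

**Theorem 1.4.** *Fix $\alpha\in[0,1)$, $\lambda>0$ and $d\ge1$. For each $n$, take any exchangeable partition of $\mathbb N$, with ranked frequencies $P^{(n)}$. Suppose that the counts of its restriction to $[n]$ satisfy $K_{r,n}/n\to m_r$ in probability for every $r\ge1$.*

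*i) If $\mathbf c_n$ is a measurable function of $P^{(n)}$ and $(\mathbf K_{d,n}-\mathbf c_n)/\sqrt n$ converges weakly, then the limit is the convolution of $\mathcal N(\mathbf0,\Sigma_d^\circ)$ with a probability measure.*

*ii) The limit $\mathcal N(\mathbf 0,\Sigma_d^\circ)$ is attained by the Ewens–Pitman model with $\theta=\lambda n$ and a random centering. It is also attained by a sequence of deterministic paintboxes with the centering $n\mathfrak M_d$.*

*iii) The matrix $\Sigma_d-\Sigma_d^\circ$ is positive definite, and $\Sigma_d^\circ\succeq(1-q^2)\Sigma_d$. No constant larger than $1-q^2$ works for all $d$.*

*Remark.* The quadratic form of $\Sigma_d$, on the span of $f_0,\dots,f_d$, is
$$
m(f^2)+\frac\alpha\lambda m(f)^2-\frac{(\alpha\,m(f)+\lambda\,m(rf))^2}{\lambda(1+\lambda)};
$$
see Appendix A.1. This differs from the matrix printed in [3]. For example, for $\alpha>0$ its first entry is $(1+1/\lambda)^{2\alpha}s^2_{0;\alpha,\lambda}$ in the notation of [3], where the exponent appears as $-2\alpha$. Our proofs do not use the printed matrix.

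### 1.2 Related work

The regime $\theta=\lambda n$ goes back to Feng [9]. Limit theorems for $K_n$ in this regime are in [24, 6], a weak LLN for $K_{r,n}$ is in [2], and the joint result (1) is in [3]. These results average over the frequencies.

The closest work on conditioning is that of Wang [25] and of Garza and Wang [11]. For fixed $\theta$ and $\alpha\in(0,1)$, they split the fluctuations of block counts into a sampling part and a frequency part. We use the same splitting for $\theta\sim\lambda n$. Our Lemmas 2.2 and 2.3 are of classical type: see [18, 15] for occupancy counts and [17] for Poisson–Dirichlet functionals with large $\theta$. Such weak limits give no upper bound in total variation. To our knowledge, the limits (2)–(4) are new even for $\alpha=0$.

Several of our tools come from elsewhere. The spectrum behind Lemma 2.4 is known from Petrov's up–down chains [20]; see also [12] for $\alpha=0$. We derive it by the commutation method of Fulman [10]. Lemma 2.1 adapts the polynomial diagonalization of the Poisson–gamma pair [7]. Identifying a likelihood ratio by matching its second moment is the mechanism of small subgraph conditioning; see [16].

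Han and Niles-Weed [14] proved dimension-free $\chi^2$ bounds between permutation mixtures and their i.i.d. counterparts. This is the analogue, in their setting, of the inequality $D_1(\lambda)<1$. For Theorem 1.2 i), we follow the use of moment matching and low-rank Fourier matrices by Ma, Wu and Yang [19]. Theorem 1.2 ii) is a resolvability statement in the sense of Han and Verdú [13].

### 1.3 Organization of the paper

Theorem 1.1 is proved in Section 2 and the remaining results in Section 3. The proofs of four technical lemmas are in Appendices A.1–A.4.

## 2 Proof of Theorem 1.1

Throughout this section $\theta=\theta_n$ and $\lambda_n:=\theta_n/n\to\lambda$. All the partitions considered are exchangeable, so they are uniform given their block sizes. We may therefore regard $Q_n$ and $Q_n^p$ as laws of the integer partition $\nu_n$ formed by these sizes. This changes neither total variation distances nor mutual information.

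### 2.1 Gaussian limits of the counts and of the frequencies

Extend each function $f$ by $f(0)=0$, and define
$$
Tf(u)=\sum_{r\ge1}f(r)e^{-u}\frac{u^r}{r!},\qquad
\omega(du)=\frac{\lambda^{1-\alpha}}{\Gamma(1-\alpha)}u^{-1-\alpha}e^{-\lambda u}\,du\quad(u>0).
$$
Writing $\omega(F)=\int F\,d\omega$, we have $\omega(Tf)=m(f)$ and $\omega(u)=m(r)=1$. For bounded $f$, put $h=Tf$ and $b(f)=\omega(uh')$, and define
$$
\mathcal S(f)=m(f^2)-\omega(h^2)-b(f)^2,\qquad
\mathcal C(f)=\omega(h^2)+\frac\alpha\lambda m(f)^2-\frac{b(f)^2}\lambda .
$$

**Lemma 2.1.** *The sequence $(e_k)_{k\ge1}$ is an orthonormal basis of $\mathcal H$. For bounded $f$,*
$$
\mathcal S(f)=\sum_{k\ge2}(1-q^k)\langle f,e_k\rangle^2,\qquad \mathcal C(f)=\sum_{k\ge2}q^k\langle f,e_k\rangle^2 .
$$

The next two lemmas identify $\mathcal S$ as the variance due to sampling and $\mathcal C$ as the variance due to the frequencies. Set
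$$
K_n(f)=\sum_{r\ge1}f(r)K_{r,n},\qquad A_n^p(f)=np_0f(1)+\sum_{i\ge1}Tf(np_i).
$$

**Lemma 2.2.** *Let $f$ be bounded.*

*(a) For every $p\in\nabla$, under $Q_n^p$ we have $\mathbb E[(K_n(f)-A_n^p(f))^2]\le9\|f\|_\infty^2\,n$.*

*(b) Suppose that $p=p(n)$ satisfies $A_n^p(f_r)/n\to m_r$ for every $r\ge1$, possibly along a subsequence. Then, along the same subsequence and under $Q_n^p$,*
$$
\frac{K_n(f)-A_n^p(f)}{\sqrt n}\stackrel w\longrightarrow\mathcal N(0,\mathcal S(f)).
$$

**Lemma 2.3.** *Let $m^{(n)}$ be defined as $m$, with $\lambda_n$ in place of $\lambda$. If $P\sim\mathrm{PD}(\alpha,\theta_n)$ and $f$ is bounded, then*
$$
\frac{A_n^P(f)-n\,m^{(n)}(f)}{\sqrt n}\stackrel w\longrightarrow\mathcal N(0,\mathcal C(f)).
$$

Suppose that random frequencies $P=P^{(n)}$ satisfy $A_n^P(f_r)/n\to m_r$ in probability for all $r\ge1$. Applying Lemma 2.2(b) along almost surely convergent subsequences gives
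$$
\mathbb E\Big[e^{\mathrm i(K_n(f)-A_n^P(f))/\sqrt n}\,\Big|\,P\Big]\longrightarrow e^{-\mathcal S(f)/2}\quad\text{in probability}.\tag{6}
$$
By Lemma 2.3, this applies to the Ewens–Pitman model. The two parts of the fluctuation are therefore asymptotically independent. Their total variance is $\mathcal S+\mathcal C$, which gives the covariance $\Sigma_d$ in (5).

To express the joint limit, define $\mathbb R^{\mathbb N}$-valued functions of $p$ and of $\nu_n$ by
$$
U^n_r(p)=\frac{A_n^p(f_r)-nm_r^{(n)}}{\sqrt n},\qquad V^n_r=\frac{K_{r,n}-nm_r^{(n)}}{\sqrt n}\qquad(r\ge1).
$$
Let $X$ and $Z$ be independent with law $\gamma$. Write $\rho x=(q^{k/2}x_k)_{k\ge2}$, and set
$$
Y_k=q^{k/2}X_k+\sqrt{1-q^k}\,Z_k,\qquad J(y)_r=\sum_{k\ge2}\langle f_r,e_k\rangle y_k .
$$
The linear map $J$ is defined on $\ell^2$, and also $\gamma$-almost everywhere. Lemmas 2.1 and 2.3, equation (6) and the Cramér–Wold device give, under the Ewens–Pitman model,
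$$
(U^n(P),V^n)\stackrel w\longrightarrow(J(\rho X),J(Y))\quad\text{in }\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}.\tag{7}
$$

Finitely supported functions are dense in $\mathcal H$. Approximating $e_k$ by them shows that $Y_k$ is an $L^2$ limit of linear combinations of the $J(Y)_r$. The same argument applies to $X_k$ and the $J(\rho X)_r$. Hence, almost surely,
$$
Y\text{ is a measurable function of }J(Y),\quad\text{and }X\text{ is a measurable function of }J(\rho X).\tag{8}
$$

Finally, $\sum_kq^{2k}<\infty$. By Kakutani's theorem on product measures, every $\gamma_a$ with $a\in\ell^2$ is therefore equivalent to $\gamma$; see [5, Chapter 2].

### 2.2 A key lemma

Let $L_n(p,\nu)=Q_n^p(\nu)/Q_n(\nu)$. This is the density of the law of $(P,\nu_n)$ with respect to $\mathrm{PD}\otimes Q_n$. Write $\|\cdot\|_n$ for the norm of $L^2(\mathrm{PD}\otimes Q_n)$.

Let $\mathfrak p(k)$ be the number of partitions of the integer $k$. Let $\mathfrak d_k=\mathfrak p(k)-\mathfrak p(k-1)$, with $\mathfrak d_0=1$, be the number of those having no part equal to $1$.

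**Lemma 2.4.** *For all $n\ge1$, $\alpha\in[0,1)$ and $\theta>0$, with $q_n=n/(n+\theta)$,*
$$
\|L_n\|_n^2=\sum_{k=0}^n\mathfrak d_k\frac{(n)_{k\downarrow}}{(n+\theta)_{k\uparrow}}\le\prod_{k\ge2}\frac1{1-q_n^k}.
$$

Now consider the Gaussian model. The density of $(X_k,Y_k)$ with respect to the product of its marginals is the Mehler kernel with correlation $q^{k/2}$. Its second moment under that product is $(1-q^k)^{-1}$. The partial products of these kernels thus form an $L^2$-bounded martingale. Its limit $L$ is the density of $(X,Y)$ with respect to $\gamma\otimes\gamma$, and
$$
\|L\|^2_{L^2(\gamma\otimes\gamma)}=\prod_{k\ge2}\frac1{1-q^k}.\tag{9}
$$
For $\gamma$-almost every $x$, we have $L(x,\cdot)=d\gamma_{\rho x}/d\gamma$.

**Lemma 2.5.** *For every $\varepsilon>0$ there is a bounded continuous function $\Psi$ on $\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$ such that, with $\widetilde\Psi(x,y)=\Psi(J(\rho x),J(y))$,*
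$$
\|L-\widetilde\Psi\|_{L^2(\gamma\otimes\gamma)}\le\varepsilon,\qquad\limsup_{n\to\infty}\|L_n-\Psi(U^n,V^n)\|_n\le\varepsilon .
$$

*Proof.* Bounded continuous functions are dense in $L^2$ of any Borel probability measure on a Polish space. By (8), we can therefore choose $\Psi$ satisfying the first inequality. Next,
$$
\|L_n-\Psi(U^n,V^n)\|_n^2=\|L_n\|_n^2-2\,\mathbb E[\Psi(U^n(P),V^n)]+\|\Psi(U^n,V^n)\|_n^2,
$$
where the middle expectation is under the joint law of $(P,\nu_n)$.

By Lemma 2.4 and (9), the first term has limit superior at most $\|L\|^2$. By (7), the expectation converges to $\mathbb E[\widetilde\Psi(X,Y)]=\int L\widetilde\Psi\,d(\gamma\otimes\gamma)$. By convergence of the two marginals in (7), the last term converges to $\|\widetilde\Psi\|^2$. The limit superior of the whole expression is thus at most $\|L-\widetilde\Psi\|^2$. ∎

### 2.3 Proof of the information limit (4)

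By Lemma 2.5 and (7), the law of $L_n$ under $\mathrm{PD}\otimes Q_n$ converges weakly to the law of $L$ under $\gamma\otimes\gamma$. Since $\|L_n\|_n$ is bounded, the variables $L_n\log L_n$ are uniformly integrable. Hence
$$
I(P;\Pi_n)=\int L_n\log L_n\,d(\mathrm{PD}\otimes Q_n)\longrightarrow\int L\log L\,d(\gamma\otimes\gamma)=\mathbb E[\log L(X,Y)].
$$
The Gaussian densities give
$$
\log L(X,Y)=I(\lambda)+\sum_{k\ge2}\frac{Y_k^2-Z_k^2}2.\tag{10}
$$
The summands are independent and centered, and the $k$-th has variance $q^k$. This proves (4).

### 2.4 Proof of the distance limits (2) and (3)

#### 2.4.1 Construction of the paintboxes

Fix weights $w$. Let $P^1,\dots,P^M$ be independent with law $\mathrm{PD}(\alpha,\theta_n)$, and let $X^1,\dots,X^M$ be independent with law $\gamma$. We claim that
$$
W_n:=d_{TV}\Big(Q_n,\sum_iw_iQ_n^{P^i}\Big)\stackrel w\longrightarrow W:=d_{TV}\Big(\gamma,\sum_iw_i\gamma_{\rho X^i}\Big).\tag{11}
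$$

We have $W_n=\frac12\int|1-\sum_iw_iL_n(P^i,\cdot)|\,dQ_n$, and the analogous formula holds for $W$. Replace $L_n$ and $L$ by their approximations from Lemma 2.5. This changes $W_n$ and $W$ by at most $\varepsilon+o(1)$ in $L^1$.

After the replacement, $W_n$ becomes $F_n(U^n(P^1),\dots,U^n(P^M))$, where
$$
F_n(u^1,\dots,u^M)=\frac12\,\mathbb E\Big|1-\sum_iw_i\Psi(u^i,V^n)\Big|.
$$
Let $F$ be the same function with $J(Y)$ in place of $V^n$. By (7), $F_n(\mathbf u_n)\to F(\mathbf u)$ whenever $\mathbf u_n\to\mathbf u$. The extended continuous mapping theorem gives weak convergence of the modified variables. Letting $\varepsilon\to0$ proves (11).

The map $a\mapsto\gamma_a$ is continuous from $\ell^2$ to total variation, because the variances are at least $1-q^2$. Moreover, $\rho X$ has full support in $\ell^2$. Given $\eta>0$, we can therefore choose $w$ so that $\mathbb P(W<D_M(\lambda)+\eta)>0$.

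By (11), the event $\{W_n<D_M(\lambda)+\eta\}$ has positive probability for all large $n$. Any outcome in this event supplies $M$ deterministic paintboxes. Thus
$$
\limsup_n\Delta_{n,M}\le D_M(\lambda).
$$

#### 2.4.2 The lower bound

Take mixtures $\sum_iw_i^nQ_n^{p^{i,n}}$ whose distance from $Q_n$ is at most $\Delta_{n,M}+1/n$. Pass to a subsequence along which $\Delta_{n,M}$ tends to its limit inferior. By compactness we may also assume that, for every $i$:

- $w_i^n\to w_i$;
- $U^n(p^{i,n})\to c^i\in[-\infty,\infty]^{\mathbb N}$;
- the law of $V^n$ under $Q_n^{p^{i,n}}$ converges weakly to a law $\eta_i$ on $[-\infty,\infty]^{\mathbb N}$.

If some coordinate of $c^i$ is infinite, Lemma 2.2(a) gives $\eta_i(\mathbb R^{\mathbb N})=0$.

Otherwise, $A_n^{p^{i,n}}(f_r)/n\to m_r$ for all $r\ge1$. By Lemmas 2.1 and 2.2(b), $\eta_i$ is then the translate by $c^i$ of the centered Gaussian measure $J_*\gamma_0$. The Cameron–Martin space of this measure is $J(\ell^2)$. A translate by a vector outside the Cameron–Martin space is singular with respect to the original measure [5, Section 2.4].

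Recall that $\gamma_0$ is equivalent to $\gamma$. For each $i$, therefore, either $\eta_i$ is singular with respect to $J_*\gamma$, or $\eta_i=J_*\gamma_{a^i}$ for some $a^i\in\ell^2$. Let $G$ be the set of indices of the second kind.

Total variation does not increase under the map $V^n$, and it is lower semicontinuous under weak convergence. Using (7) and then (8), we obtain
$$
\liminf_n\Delta_{n,M}\ge d_{TV}\Big(J_*\gamma,\sum_iw_i\eta_i\Big)
=1-\int\min\Big(1,\sum_{i\in G}w_i\frac{d\gamma_{a^i}}{d\gamma}\Big)d\gamma .
$$
Put $a^i=0$ for $i\notin G$ and add these terms to the sum. The integral can only increase, so the right-hand side is at least $D_M(\lambda)$. This proves (3).

#### 2.4.3 Completing the proof

It remains to evaluate $D_1(\lambda)$. Consider the coordinates $2,\dots,k$, and let $E$ be the set on which the marginal density of $\gamma_0$ is at least that of $\gamma$. This set is a centered ellipsoid.

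Anderson's inequality [1] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Hence, for every $a\in\ell^2$,
$$
d_{TV}(\gamma,\gamma_a)\ge\gamma_a(E+a)-\gamma(E+a)\ge\gamma_0(E)-\gamma(E).
$$
The right-hand side is the total variation distance between the two marginals, and it tends to $d_{TV}(\gamma,\gamma_0)$ as $k\to\infty$. So $D_1(\lambda)=d_{TV}(\gamma,\gamma_0)$. This number lies in $(0,1)$ because the two measures are distinct and equivalent. ∎

## 3 Proofs of the remaining results

### 3.1 Proof of Theorem 1.2 i)

Let $\mu=(\mu_j)_{j\ge2}$ range over finitely supported sequences of nonnegative integers, and put $|\mu|=\sum_jj\mu_j$. There are $\mathfrak d_k$ such sequences with $|\mu|=k$, and $\mathfrak p(k)$ with $|\mu|\le k$.

The Hardy–Ramanujan formula gives $\log\mathfrak p(k)\sim\pi\sqrt{2k/3}$. Since $D_M$ is nonincreasing in $M$, it suffices to prove that, as $k\to\infty$,
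$$
D_{\mathfrak p(k)+1}\le q^{k/2+o(k)},\qquad\text{and}\qquad D_M\ge q^{k+o(k)}\ \text{ for all }M<\mathfrak p(k)/2.\tag{12}
$$

*Upper bound.* Let $H_\mu(x)=\prod_jH_{\mu_j}(x_j)$, where the factors are orthonormal Hermite polynomials. By Mehler's formula, for almost every $x$,
$$
\frac{d\gamma_{\rho x}}{d\gamma}=\sum_\mu q^{|\mu|/2}H_\mu(x)H_\mu\quad\text{in }L^2(\gamma).
$$
Put $R(x)=\sum_{|\mu|>k}q^{|\mu|}H_\mu(x)^2$. Then $\mathbb E[R(X)]=\sum_{j>k}\mathfrak d_jq^j=q^{k+o(k)}$.

The mean of an integrable random vector in $\mathbb R^N$ lies in the convex hull of its values on any set of full measure. By Carathéodory's theorem, $N+1$ values suffice. Apply this to the $\mathfrak p(k)$ functions $R$ and $H_\mu$, $0<|\mu|\le k$. We obtain $\mathfrak p(k)+1$ points $x^i$, at which the expansion holds and $\rho x^i\in\ell^2$, together with weights such that
$$
\sum_iw_iH_\mu(x^i)=0\quad(0<|\mu|\le k),\qquad\sum_iw_iR(x^i)=\mathbb E[R(X)].
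$$
By the Cauchy–Schwarz and Jensen inequalities,
$$
4\,d_{TV}\Big(\gamma,\sum_iw_i\gamma_{\rho x^i}\Big)^2\le\sum_{|\mu|>k}q^{|\mu|}\Big(\sum_iw_iH_\mu(x^i)\Big)^2\le\mathbb E[R(X)].
$$
This is the first part of (12).

*Lower bound.* Let $\varepsilon=d_{TV}(\gamma,\sum_{i\le M}w_i\gamma_{a^i})$. The characteristic functions of these two measures differ by at most $2\varepsilon$. For $t=(t_2,\dots,t_k)$, multiply that inequality by $\exp(\sum_j(1-q^j)t_j^2/2)$ to get
$$
\Big|\Phi(t)-\sum_iw_ie^{\mathrm it\cdot a^i}\Big|\le2\varepsilon e^{|t|^2/2},\qquad\Phi(t)=\exp\Big(-\frac12\sum_{j=2}^kq^jt_j^2\Big).
$$

Let $\delta=1/(8k)$. On $L^2(\mathcal N(0,\delta)^{\otimes(k-1)})$, consider the integral operators with kernels $\Phi(t-s)$ and $\sum_iw_ie^{\mathrm i(t-s)\cdot a^i}$. The second has rank at most $M$. The Hilbert–Schmidt norm of their difference is at most
$$
2\varepsilon(1-4\delta)^{-(k-1)/4}\le3\varepsilon .
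$$
The $(M+1)$-th largest eigenvalue of the first operator is therefore at most $3\varepsilon$.

On $L^2(\mathcal N(0,\delta))$, the kernel $e^{-q^j(t-s)^2/2}$ has eigenvalues $(1-\beta_j)\beta_j^l$, $l\ge0$, where $\beta_j\in(0,1)$ solves $\beta_j=q^j\delta(1-\beta_j)^2$; see [23, Section 4.3.1]. In particular, $q^j\delta/2\le\beta_j\le\delta$. Taking tensor products, the first operator has, for each $\mu$ with $|\mu|\le k$, an eigenvalue
$$
\prod_{j=2}^k(1-\beta_j)\beta_j^{\mu_j}\ge\frac12\,q^k(16k)^{-\sum_j\mu_j}.
$$

By Erdős and Lehner [8], all but $o(\mathfrak p(k))$ partitions of $k$ have $O(\sqrt k\log k)$ parts. Deleting the parts equal to $1$ maps partitions of $k$ injectively to indices $\mu$. So, for large $k$, at least $\mathfrak p(k)/2$ indices satisfy $|\mu|\le k$ and $\sum_j\mu_j\le k^{2/3}$. If $M<\mathfrak p(k)/2$, it follows that
$$
\varepsilon\ge\tfrac16\,q^k(16k)^{-k^{2/3}}.
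$$
This is the second part of (12). ∎

### 3.2 Proof of Theorem 1.2 ii)

Expanding the logarithms gives
$$
\lambda I(\lambda)=\frac12\sum_{j\ge1}\frac{q^j}j\cdot\frac\lambda{(1+\lambda)^j-1}\longrightarrow\frac{\pi^2}{12}\qquad(\lambda\to0),
$$
by dominated convergence, since the last fraction is at most $1/j$. For $I_N=-\frac12\sum_{k=2}^{N+1}\log(1-q^k)$, the same expansion gives
$$
0\le\lambda(I(\lambda)-I_N)\le q^N\pi^2/12.\tag{13}
$$

*Above the threshold.* Suppose that $\lambda\log M\ge\pi^2/12+2\eta$ with $\eta>0$, and put $B=\exp(I(\lambda)+\eta/\lambda)$. Let $X^1,\dots,X^M$ be independent with law $\gamma$. Split $L$ into $L\mathbf 1_{\{L\le B\}}$ and $L\mathbf 1_{\{L>B\}}$. Bounding the first contribution by its variance and the second by its mean gives
$$
2D_M(\lambda)\le\mathbb E\int\Big|\frac1M\sum_iL(X^i,y)-1\Big|\gamma(dy)\le\sqrt{B/M}+2\,\mathbb P(L(X,Y)>B).
$$
The first term tends to $0$. By (10), $\log L(X,Y)$ has mean $I(\lambda)$ and variance at most $1/\lambda$. The probability is therefore at most $\lambda/\eta^2$, and $D_M(\lambda)\to0$.

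*Below the threshold.* Suppose that $\lambda\log M\le\pi^2/12-3\eta$. By (13), there is a constant $C$ such that $N=\lfloor C/\lambda\rfloor$ satisfies $\lambda I_N\ge\pi^2/12-\eta$ for small $\lambda$. Put $\zeta=\eta/C$. For arbitrary $a^1,\dots,a^M$, define
$$
E_i=\Big\{y:\sum_{k=2}^{N+1}\frac{(y_k-a_k^i)^2}{1-q^k}\le(1+\zeta)N\Big\},\qquad
F=\Big\{y:\sum_{k=2}^{N+1}y_k^2\ge(1-\zeta)N\Big\}.
$$
The LLN gives $\gamma(F)\to1$ and $\gamma_{a^i}(E_i)\to1$, uniformly in $a^i$. Every mixture of the $\gamma_{a^i}$ thus gives mass $1-o(1)$ to $\bigcup_iE_i$.

On $E_i\cap F$, the ratio of the $N$-dimensional marginal density of $\gamma$ to that of $\gamma_{a^i}$ is at most $e^{-I_N+\zeta N}$. Consequently,
$$
\gamma\Big(\bigcup_iE_i\Big)\le o(1)+Me^{-I_N+\zeta N}\le o(1)+e^{-\eta/\lambda}.
$$
Hence $D_M(\lambda)\to1$. ∎

### 3.3 Proof of Corollary 1.3

If $\theta_n/n\to\infty$, then $q_n\to0$, and Lemma 2.4 gives
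$$
\Delta_{n,M}\le\mathbb E[d_{TV}(Q_n,Q_n^P)]\le\tfrac12\big(\|L_n\|_n^2-1\big)^{1/2}\longrightarrow0 .
$$

If $\theta_n/n\to0$, fix $\lambda>0$ and put $n'=\lfloor\theta_n/\lambda\rfloor$. Then $n'\to\infty$, and $n'\le n$ eventually. Restricting the partitions to $[n']$ and applying (3) gives
$$
\Delta_{n,M}(\alpha,\theta_n)\ge\Delta_{n',M}(\alpha,\theta_n)\longrightarrow D_M(\lambda).
$$
Now let $\lambda\to0$ and use Theorem 1.2 ii).

Finally, $0<D_M(\lambda)\le D_1(\lambda)<1$ for every $\lambda\in(0,\infty)$, by Theorem 1.2 i) and (2). Both converses follow by taking subsequences along which $\theta_n/n$ converges in $[0,\infty]$. ∎

### 3.4 Proof of Theorem 1.4

i) Write $P=P^{(n)}$ and $\mathbf A_n=(A_n^P(f_0),\dots,A_n^P(f_d))^T$. By the hypothesis and Lemma 2.2(a), $A_n^P(f_r)/n\to m_r$ in probability for every $r\ge1$. Equation (6) and Lemma 2.1 then give, for $t\in\mathbb R^{d+1}$,
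$$
\mathbb E\big[e^{\mathrm it\cdot(\mathbf K_{d,n}-\mathbf c_n)/\sqrt n}\big]=e^{-t^T\Sigma_d^\circ t/2}\;\mathbb E\big[e^{\mathrm it\cdot(\mathbf A_n-\mathbf c_n)/\sqrt n}\big]+o(1).
$$
The last expectation therefore converges to a continuous function of $t$. By Lévy's continuity theorem, this limit is a characteristic function.

ii) For the Ewens–Pitman model, take $\mathbf c_n=\mathbf A_n$. For the second example, let $P\sim\mathrm{PD}(\alpha,\lambda n)$. For each fixed $R$, the event
$$
\max_{0\le r\le R}|A_n^P(f_r)-nm_r|<\sqrt n/R
$$
has positive probability for all large $n$, by Lemma 2.3 and the Cramér–Wold device. Let $R\to\infty$ slowly with $n$, choose $p(n)$ in this event, and apply Lemma 2.2(b).

iii) A nonzero bounded function is not a multiple of $e_1$. Hence $\mathcal C(f)>0$ for every nonzero $f$ in the span of $f_0,\dots,f_d$. By Lemma 2.1, $\mathcal S\ge(1-q^2)(\mathcal S+\mathcal C)$. The ratio $\mathcal S/(\mathcal S+\mathcal C)$ tends to $1-q^2$ along finitely supported functions converging to $e_2$ in $\mathcal H$. ∎

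## Appendix

### A.1 Details on the proof of Lemma 2.1

Since $m_0<\infty$, the norm of $\mathcal H$ is equivalent to that of $L^2(m)$. The measure $(r^2m_r)_{r\ge1}$ has an exponential moment, so polynomials are dense in its $L^2$ space. Polynomials vanishing at $0$ are therefore dense in $\mathcal H$, and $(e_k)$ is a basis.

Consider the symmetric form
$$
B(f,g)=\omega(Tf\cdot Tg)+\frac\alpha\lambda m(f)m(g).
$$
It is bounded on $\mathcal H$, because $(Tf)^2\le T(f^2)$. For $j\ge1$, put
$$
g_j(r)=(r)_{j\downarrow},\qquad c_j=q^j(1-\alpha)_{(j-1)\uparrow},\qquad\psi_j(r)=q^j(r-\alpha)_{j\uparrow}+\alpha c_j .
$$
Then $Tg_j=u^j$. The polynomial $\psi_j$ has degree $j$, has leading coefficient $q^j$, and vanishes at $0$.

Let $\Lambda=(1+1/\lambda)^\alpha$. Gamma integrals give $\alpha m_0=\lambda(\Lambda-1)$ and
$$
\omega\Big(u^je^{-u}\frac{u^r}{r!}\Big)=\begin{cases}m_r(\psi_j(r)-\alpha c_j)&r\ge1,\\ \lambda\Lambda c_j&r=0.\end{cases}
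$$
Summing over $r\ge0$ yields $m(g_j)=\omega(u^j)=m(\psi_j)+\lambda c_j$. For $f\in\mathcal H$, it follows that
$$
B(f,g_j)=m(f\psi_j)-\alpha c_jm(f)+\frac\alpha\lambda m(f)\big(m(\psi_j)+\lambda c_j\big)=\langle f,\psi_j\rangle .
$$
The self-adjoint operator representing $B$ thus preserves the span of $r,\dots,r^k$, and on this span it multiplies the coefficient of $r^k$ by $q^k$. Hence $e_k$ is an eigenvector with eigenvalue $q^k$, and
$$
B(f,f)=\sum_{k\ge1}q^k\langle f,e_k\rangle^2.\tag{A.1}
$$

Now let $f$ be bounded or the identity, and let $h=Tf$. The relation $uh'=T(rf)-uh$ gives $b(f)=m(rf)-\omega(uh)$. Integration by parts gives $b(f)=\alpha m(f)+\lambda\omega(uh)$; there is no boundary term, because $h(u)=O(u)$. Eliminating $\omega(uh)$, we find
$$
(1+\lambda)b(f)=\alpha m(f)+\lambda m(rf)=\lambda\langle f,r\rangle .
$$
The identity function has $b=1$, so $\langle r,r\rangle=(1+\lambda)/\lambda$. Consequently,
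$$
b(f)^2=(1-q)\langle f,e_1\rangle^2,\qquad b(f)^2/\lambda=q\langle f,e_1\rangle^2 .
$$
By definition, $\mathcal S(f)=\langle f,f\rangle-B(f,f)-b(f)^2$ and $\mathcal C(f)=B(f,f)-b(f)^2/\lambda$. The lemma now follows from (A.1). ∎

### A.2 Details on the proof of Lemma 2.2

Run the paintbox up to an independent time $N\sim\mathrm{Poisson}(n)$. The colour counts $N_i$, $i\ge0$, are independent Poisson variables with means $u_i=np_i$, and
$$
K_N(f)=f(1)N_0+\sum_{i\ge1}f(N_i).
$$

(a) The variable $K_N(f)$ has mean $A_n^p(f)$ and variance at most $n\|f\|_\infty^2$. Also $|K_N(f)-K_n(f)|\le2\|f\|_\infty|N-n|$. The triangle inequality in $L^2$ proves the claim.

(b) *The LLN determines the frequency profile.* Consider the probability measures
$$
\sigma_n=p_0\delta_0+\sum_{i\ge1}p_i\delta_{u_i},\qquad\sigma(du)=u\,\omega(du).
$$
The hypothesis says that $\int u^je^{-u}d\sigma_n\to\int u^je^{-u}d\sigma$ for all $j\ge0$. Any vague limit point of $(\sigma_n)$ on $[0,\infty)$ therefore has the same integrals of these functions as $\sigma$. Multiplying by $s^j/j!$ for $s\in(0,1)$ and summing shows that it has the same Laplace transform as $\sigma$ on $(0,1)$.

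Thus $\sigma_n\to\sigma$ vaguely, and hence weakly, because $\sigma$ has mass one. Since $\sigma$ has no atoms, it follows that $\max_{i\ge0}p_i\to0$.

*The Poissonized CLT.* Let $h=Tf$. The functions $(T(f^2)-h^2)/u$ and $h'$ are bounded and continuous on $[0,\infty)$, with values $f(1)^2$ and $f(1)$ at $0$. Hence
$$
\frac{\operatorname{Var}K_N(f)}n=\int\frac{T(f^2)-h^2}u\,d\sigma_n\longrightarrow v:=m(f^2)-\omega(h^2),
$$
$$
\frac{\operatorname{Cov}(K_N(f),N)}n=\int h'\,d\sigma_n\longrightarrow b:=b(f).
$$
The fourth central moments of the independent summands of $(K_N(f),N)$ add up to $O(\sum_{i\ge0}(u_i+u_i^2))=o(n^2)$. Let $\varphi_n(t,s)$ be the characteristic function of $(K_N(f)-A_n^p(f),N-n)/\sqrt n$. Lyapunov's theorem gives
$$
\varphi_n(t,s)\longrightarrow e^{-(vt^2+2bts+s^2)/2}.
$$

*Conditioning on $N=n$.* Fix $t$. Fourier inversion in the integer variable $N$, as in [15], gives
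$$
\mathbb E\big[e^{\mathrm it(K_n(f)-A_n^p(f))/\sqrt n}\big]=\frac1{2\pi\sqrt n\,\mathbb P(N=n)}\int_{|s+tf(1)|\le\pi\sqrt n}\varphi_n(t,s)\,ds .
$$
Put $x=(s+tf(1))/\sqrt n\in[-\pi,\pi]$. Considering the values $0$ and $1$ of $N_i$ shows that the factor of $\varphi_n$ belonging to colour $i\ge1$ has squared modulus at most $1-2u_ie^{-2u_i}(1-\cos x)$. Moreover,
$$
\frac1n\sum_{i\ge1}u_ie^{-2u_i}\longrightarrow\int e^{-2u}d\sigma>0.
$$
For some $c>0$ and all large $n$, we thus have $|\varphi_n(t,s)|\le e^{-c(s+tf(1))^2}$ on the range of integration.

By dominated convergence and Stirling's formula, the characteristic function converges to $e^{-(v-b^2)t^2/2}$. Since $v-b^2=\mathcal S(f)$, the proof is complete. ∎

### A.3 Details on the proof of Lemma 2.3

Let $\kappa(dy)=y^{-1-\alpha}e^{-y}dy/\Gamma(1-\alpha)$. If $\alpha>0$, let $\tau$ be $\alpha$ times a Gamma variable of shape $\theta/\alpha$ and unit scale. If $\alpha=0$, let $\tau=\theta$. Given $\tau$, let $(y_i)$ be the ranked points of a Poisson process with intensity $\tau\kappa$, and put $G=\sum_iy_i$. Then $(y_i/G)\sim\mathrm{PD}(\alpha,\theta)$. For $\alpha>0$ this is [22, Proposition 21], and for $\alpha=0$ it is the usual gamma process construction.

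If $|g(y)|\le cy$, then $\sum_ig(y_i)$ is distributed as a square-integrable Lévy process at time $\theta$, with
$$
\text{mean }\theta\kappa(g)\quad\text{and variance }\theta\big(\kappa(g^2)+\alpha\kappa(g)^2\big).\tag{A.2}
$$
It therefore satisfies the CLT as $\theta\to\infty$. Since $\kappa(y)=1$ and $\kappa(y^2)=1-\alpha$, the total $G$ has mean and variance $\theta$.

Let $h=Tf$, $g_n(y)=h(y/\lambda_n)$ and $g(y)=h(y/\lambda)$. We have $h(0)=0$, the derivatives $h'$ and $h''$ are bounded, and $\sum_iy_i^2=O_{\mathbb P}(n)$. Taylor's formula gives
$$
A_n^P(f)=\sum_ig_n\Big(\frac\theta Gy_i\Big)=\sum_ig_n(y_i)+\Big(\frac\theta G-1\Big)\sum_iy_ig_n'(y_i)+O_{\mathbb P}(1).
$$
By (A.2), $\theta^{-1}\sum_iy_ig_n'(y_i)\to\beta:=\kappa(yg')$ in probability. Also $\theta\kappa(g_n)=nm^{(n)}(f)$ and $|g_n(y)-g(y)|\le o(1)\,y$. Using (A.2) once more,
$$
A_n^P(f)-nm^{(n)}(f)=\sum_i\big(g(y_i)-\beta y_i\big)-\theta\kappa(g-\beta y)+o_{\mathbb P}(\sqrt n).
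$$

Integration by parts gives $\beta=\kappa(yg)+\alpha\kappa(g)$. After division by $\sqrt n$, the limit is therefore centered Gaussian with variance
$$
\lambda\big(\kappa(g^2)+\alpha\kappa(g)^2-\beta^2\big).
$$
The substitution $y=\lambda u$ gives $\lambda\kappa(g^2)=\omega(h^2)$, $\lambda\kappa(g)=m(f)$ and $\lambda\beta=b(f)$. The variance is thus $\mathcal C(f)$. ∎

### A.4 Details on the proof of Lemma 2.4

Keep $\alpha$ and $\theta$ fixed. The integer partitions $\nu_0,\nu_1,\dots$ of the Chinese restaurant process form a Markov chain [21, Chapter 3]. From block sizes $n_1,\dots,n_l$ with sum $n$, a forward step enlarges block $i$ with probability $(n_i-\alpha)/(n+\theta)$. It opens a new block with probability $(\theta+l\alpha)/(n+\theta)$. By exchangeability, a backward step deletes a uniformly chosen element.

Define $R_n:L^2(Q_n)\to L^2(Q_{n+1})$ by $R_ng=\mathbb E[g(\nu_n)\mid\nu_{n+1}]$. Then $R_n^*R_n$ is the kernel "add, then delete", and $R_{n-1}R_{n-1}^*$ is the kernel "delete, then add".

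Under either kernel, the partition can change in only two ways:

- Block $j$ loses an element and a different block $i$ gains one. The probability has numerator $n_j(n_i-\alpha)$.
- Block $j$, with $n_j\ge2$, loses an element and a new block opens. The probability has numerator $n_j(\theta+l\alpha)$.

The denominator is $(n+1)(n+\theta)$ for the first kernel and $n(n-1+\theta)$ for the second. Both kernels are stochastic, so
$$
R_n^*R_n=a_nR_{n-1}R_{n-1}^*+(1-a_n)\mathrm{Id},\qquad a_n=\frac{n(n-1+\theta)}{(n+1)(n+\theta)}\in[0,1),\tag{A.3}
$$
where the first term is absent for $n=0$. In particular, every $R_n$ is injective.

Let $E_0=L^2(Q_0)$, and for $k\ge1$ let $E_k=\ker R_{k-1}^*\subset L^2(Q_k)$. By injectivity, $\dim E_k=\mathfrak d_k$. For $g\in E_k$ and $n\ge k$, put $g_n=R_{n-1}\cdots R_kg$, with $g_k=g$. Induction using (A.3) gives $R_n^*R_ng_n=t_{n,k}g_n$, where
$$
t_{n,k}=1-a_k\cdots a_n=\frac{(n+1-k)(n+\theta+k)}{(n+1)(n+\theta)}.
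$$

The map $R_n$ sends orthogonal eigenvectors of $R_n^*R_n$ to orthogonal vectors, and its range is the orthogonal complement of $E_{n+1}$. Hence, as $g$ runs over orthonormal bases of $E_0,\dots,E_n$, the functions $g_n$ form an orthogonal basis of $L^2(Q_n)$.

For $N\ge n$, the variable $g_N(\nu_N)=\mathbb E[g_n(\nu_n)\mid\nu_N]$ is the average of $g_n$ over the restrictions of $\Pi_N$ to all $n$-element subsets. Given $P$, it is a U-statistic with a bounded kernel. It therefore converges in $L^2$ to $\mathbb E[g_n(\nu_n)\mid P]$ as $N\to\infty$. Thus
$$
\frac{\|\mathbb E[g_n(\nu_n)\mid P]\|_2^2}{\|g_n\|_2^2}=\prod_{j\ge n}t_{j,k}=\lim_{N\to\infty}\frac{(n)_{k\downarrow}}{(N)_{k\downarrow}}\cdot\frac{(N+\theta)_{k\uparrow}}{(n+\theta)_{k\uparrow}}=\frac{(n)_{k\downarrow}}{(n+\theta)_{k\uparrow}}.
$$

The inner product of $L_n(p,\cdot)$ with $g_n$ in $L^2(Q_n)$ is $\mathbb E[g_n(\nu_n)\mid P=p]$. Parseval's identity now gives the formula for $\|L_n\|_n^2$. The inequality follows from
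$$
\frac{(n)_{k\downarrow}}{(n+\theta)_{k\uparrow}}\le q_n^k,\qquad\sum_{k\ge0}\mathfrak d_kz^k=\prod_{k\ge2}\frac1{1-z^k}.\qquad∎
$$
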